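# Very deep networks of smooth, stationary, i.i.d. layers keep at most two degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a very deep Gaussian process, one singular value of the Jacobian dominates the others. We ask whether a better prior on the layers can prevent this without a change of architecture. We show that for i.i.d. layers of fixed width, drawn from any stationary prior on $C^1$ maps, the singular value ratio $\sigma_3/\sigma_1$ tends to zero in probability. If a layer's output has a finite logarithmic moment, then so does $\sigma_2/\sigma_1$. We do not assume Gaussianity, independent outputs, isotropy, invertibility or irreducibility. The result is sharp: a heavy-tailed analytic prior keeps two singular values equal at every depth, and a prior with corners keeps all of them equal. Finally, for bounded rotation-invariant layers with normalized slope and curvature at most $\kappa$, we show that the slowest possible exponential rate of collapse has order $1/\kappa$ at each fixed width.

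---

Duvenaud, Rippel, Adams and Ghahramani (2014) observed that a very deep Gaussian process (GP) is locally sensitive to only one direction in its input. Their layers have independent Gaussian outputs, so the Jacobian is a product of matrices with independent Gaussian entries. Their remedy changes the architecture by feeding the input to every layer.

One might hope to keep the architecture and improve the prior. The outputs could be correlated through a matrix-valued kernel, or the GP could be replaced by a non-Gaussian layer designed to have a well-conditioned Jacobian. In this paper, we determine how far this approach can go. We keep only the assumptions that the layers are stationary and i.i.d. At width $D\ge2$, the answer is as follows.

| Stationary i.i.d. layers | Most singular values that can stay comparable to the largest, counting it |
|---|---|
| $C^1$, with $\mathbb E\log^+\lvert f(0)\rvert<\infty$ | 1 |
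| $C^1$, or even real-analytic | 2 |
| Lipschitz | $D$ |

The upper bounds are Theorem 9, and the examples are in section 4.

The classical theorems on products of random matrices give such conclusions by assuming strong irreducibility and contraction. Stationary layers need not be irreducible, and their top Lyapunov exponents can coincide. We instead use the fact that the matrices are Jacobians. A persistent tie between singular values would force part of a layer to be conformal or affine, and Liouville-type theorems leave a stationary map very little room to be either.

We also treat residual layers (Proposition 10), and find how slowly the collapse can proceed under a bound on curvature (Theorem 11).

## 1 Relating deep priors to matrix semigroups

This section defines the model, reduces it to invertible matrices, and fixes some algebraic notation.

### 1.1 Stationary layers

A random map $f$ is *stationary* if $f(\cdot+y)$ has the same law as $f$ for every $y$. Let $f^{(1)},f^{(2)},\dots$ be independent copies of a stationary $C^1$ map $f:\mathbb R^D\to\mathbb R^D$, and put $f^{(1:L)}=f^{(L)}\circ\dots\circ f^{(1)}$.

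Examples include all stationary vector-valued GPs with $C^1$ paths, and the layers $\sin(Wx+b)$ with independent uniform phases and any law for $W$. A layer may itself be a network of any depth and internal widths, provided that its first stage is stationary and independent of the rest.

At a fixed input, the Jacobian of $f^{(1:L)}$ is $J^{(1:L)}=J^{(L)}\cdots J^{(1)}$. By stationarity and independence, the factors are i.i.d. with the law $\nu$ of $Df(0)$. Throughout sections 1 to 3.3, set

$$
s=\begin{cases}1&\text{if }\mathbb E\log^+|f(0)|<\infty,\\ 2&\text{otherwise.}\end{cases}
$$

We list singular values in decreasing order, padded with zeros. A matrix $M$ is an *$\varepsilon$-tie* if $\sigma_{s+1}(M)>\varepsilon\,\sigma_1(M)$. Thus the zero matrix is never a tie, and we read its singular value ratios as zero.

### 1.2 Restricting to the surviving directions

A *word* is a nonempty finite sequence of *letters* from the support of $\nu$. We use the same symbol for a word and its product.

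Let $r$ be the least rank that some $J^{(1:m_0)}$ has with positive probability. If $r=0$, then $J^{(1:L)}=0$ with probability tending to one, and there are no ties. So assume $r\ge1$.

Draw $u_1,u_2$ independently from the law of $J^{(1:m_0)}$ conditioned on having rank $r$. By minimality of $r$, the products $u_2u_1$ and $u_1J^{(1:m)}u_2$ have rank $r$ almost surely. By Fubini's theorem, we may fix words $u_1,u_2$ for which this holds for every $m$. Factor

$$u:=u_2u_1=BC,\qquad B\in\mathbb R^{D\times r},\quad C\in\mathbb R^{r\times D}.$$

Then $\operatorname{im}B=\operatorname{im}u_2$ and $\ker C=\ker u_1$, so $CJ^{(1:m)}B$ is almost surely invertible.

Let $\Sigma_m$ be the set of invertible matrices $CwB$, where $w$ is a word of $m$ letters, and let $\Sigma=\bigcup_m\Sigma_m$. Since $(CwB)(Cw'B)=C(wuw')B$, the set $\Sigma$ is a semigroup. We say that elements of $\Sigma_m$ have *length* $m+2m_0$. An element may have several lengths, and lengths add under multiplication.

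The maps

$$F_m(y)=Cf^{(1:m)}(By),\qquad y\in\mathbb R^r,$$

are stationary and $C^1$, and $F_m(0)$ has the law of $Cf(0)$. The support of $DF_m(0)$ is the closure of $\Sigma_m$. Almost surely, $DF_m(y)$ lies in this closure for every $y$, and it is invertible for almost every $y$ in any given subspace.

### 1.3 Factors and blocks

We use standard facts about the real Zariski topology (see Benoist and Quint, 2016). The Zariski closure $H$ of $\Sigma$ in $GL_r(\mathbb R)$ is a group. Its identity component $H^\circ$ is a Zariski-irreducible normal subgroup of finite index, and is open in $H$. The semigroup $\Sigma$ meets each coset of $H^\circ$ in a Zariski-dense set. With $\Sigma^\circ=\Sigma\cap H^\circ$, this gives a genericity principle:

**(G)** Given finitely many polynomials on $(H^\circ)^j$, none identically zero, there is a point of $(\Sigma^\circ)^j$ at which none vanishes.

Choose a maximal chain $0=W_0\subsetneq W_1\subsetneq\dots\subsetneq\mathbb R^r$ of $H$-invariant subspaces. We call the quotients $U=W_i/W_{i-1}$ *factors*, and write $\rho_U(A)$ for the map that $A$ induces on $U$.

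For each factor, choose a linear section $\iota:U\to W_i$ and a linear extension $q:\mathbb R^r\to U$ of the quotient map. Then $F_{m,U}=q\circ F_m\circ\iota$ is a stationary map of $U$ to itself, and its Jacobian at $y$ is $\rho_U(DF_m(\iota y))$.

By Clifford's theorem, each factor is a direct sum of irreducible $H^\circ$-modules. Fix such decompositions, and call all the summands $V_1,\dots,V_p$ the *blocks*. They are the composition factors of $\mathbb R^r$ under the algebra $\mathcal A=\operatorname{span}H^\circ$. We write $\rho_k$ for the action on $V_k$. Irreducibility gives:

**(I)** If $x,y$ are nonzero endomorphisms of $V_k$, then $x\rho_k(b)y\ne0$ for some $b\in\Sigma^\circ$. The same holds on a factor, with $b\in\Sigma$.

## 2 Characterizing the Jacobians of stationary maps

This section shows that suitable words have at most $s$ dominant directions in each block, and that the relative growth rates of different blocks can be varied.

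### 2.1 Conformal maps

Call a matrix *conformal* if it is a scalar multiple, possibly zero, of an orthogonal matrix.

**Lemma 1.** *Let $g:\mathbb R^d\to\mathbb R^d$ be $C^1$, with $Dg$ conformal everywhere. If $d\ge3$, then $g$ is affine. If $d=2$, then $g$ or $\bar g$ is an entire function.*

*Proof.* For $d\ge3$, Liouville's theorem in its $C^1$ form (Hartman, 1958) says that $g$ is a Möbius transformation on each component of $\{Dg\neq0\}$. The derivative of a Möbius transformation does not tend to zero at any finite point, so such a component has no boundary. Hence $g$ is either constant or a Möbius transformation without a finite pole. In both cases it is affine.

For $d=2$, conformality means $\partial g\cdot\partial\bar g=0$. On the open set where $\partial g\ne0$, the map $g$ is holomorphic, and so is $\partial g$. Radó's theorem says that a continuous function which is holomorphic off its zero set is holomorphic. Thus $\partial g$ is entire, and likewise $\partial\bar g$. Their product is zero, so one of them vanishes identically. ∎

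**Lemma 2.** *Let $g$ be a stationary continuous map between Euclidean spaces.*

*(a) Almost surely, $g$ is not a nonconstant polynomial.*

*(b) If $g$ or $\bar g$ is almost surely entire and $\mathbb E\log^+|g(0)|<\infty$, then $g$ is almost surely constant.*

*Proof.* A nonconstant polynomial satisfies $|g(nv)|\to\infty$ for some rational vector $v$. For each $v$ this has probability zero, because the $g(nv)$ are identically distributed. This proves (a).

In (b), $\log^+|g|$ is subharmonic. Its average over a disc is at least its value at the centre, and the two have the same finite expectation. They are therefore almost surely equal for all rational discs, and by continuity for all discs. So $\log^+|g|$ is harmonic and nonnegative, hence constant. Then $g$ is bounded, hence constant. ∎

The next lemma is a standard tool in the theory of random matrix products.

**Lemma 3.** *Let $\mathcal S$ be a closed set of square matrices, stable under products and real scalar multiples. Let $\pi\in\mathcal S$ have the least nonzero rank in $\mathcal S$, and suppose $\pi^2\ne0$. Then $E=\operatorname{im}\pi$ has an inner product for which $\pi a|_E$ is conformal for every $a\in\mathcal S$.*

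*Proof.* Let $\mathcal T$ be the closure of $\{\pi a|_E:a\in\mathcal S\}$. It is stable under products and scalar multiples. If $T\in\mathcal T$, then $T\pi\in\mathcal S$, so $T$ is zero or invertible. Also $\pi|_E$ is invertible, so $\mathcal T\neq\{0\}$.

By compactness of the unit sphere of $\mathcal T$, its nonzero elements have bounded condition numbers. The elements with $|\det|=1$ therefore form a compact subsemigroup of $GL(E)$. Such a semigroup is a compact group, and preserves an inner product. ∎

### 2.2 Dominant directions within a block

For a factor $U$, let $\mathcal S_U$ and $\mathcal S_U^\circ$ be the closures of $\mathbb R\rho_U(\Sigma)$ and $\mathbb R\rho_U(\Sigma^\circ)$. Let $d_U$ be the least nonzero rank in $\mathcal S_U$.

**Lemma 4.** *We have $d_U\le s$. For each block $V_k\subset U$, some $\varpi_k\in\mathcal S_U^\circ$ has rank $d_U$ and vanishes on all the other blocks of $U$. The group $H$ permutes the blocks of $U$.*

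*Proof.* Take $\pi\in\mathcal S_U$ of rank $d_U$. By (I), after multiplying it by an element of $\rho_U(\Sigma)$, we may assume $\pi^2\ne0$. Then $\pi$ is invertible on $E=\operatorname{im}\pi$. By Lemma 3, the stationary maps

$$g_m=\pi F_{m,U}|_E:E\to E$$

have conformal Jacobians everywhere. If $d_U>s$, Lemmas 1 and 2 show that they are constant. Then $\pi a\pi=0$ for all $a\in\rho_U(\Sigma)$, and hence for all $a\in\mathcal S_U$. This contradicts $\pi^3\ne0$.

Next we show that an element $\pi\in\mathcal S_U^\circ$ of rank $d_U$ is nonzero on only one block. It preserves each block, so the only alternative is that $d_U=2$ and $\pi$ has rank one on each of two blocks $V,V'$. By (I), we may again assume $\pi^2\ne0$. Define $E$ and $g_m$ as above, and identify $E$ with $\mathbb C$ so that the line $E\cap V$ is the real axis.

Choose $b\in\Sigma^\circ\cap\Sigma_m$, for some $m$, with $\pi\rho_U(b)\pi\ne0$. With positive probability, $DF_m$ is close to $b$ near the origin, and so lies in $H^\circ$ there. On this event, the entire function $g_m$ or $\bar g_m$ has a real, nonzero derivative on an open set. Its derivative is then a nonzero constant, contradicting Lemma 2(a).

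Now write an element $\pi\in\mathcal S_U$ of rank $d_U$ as a limit of multiples of $\rho_U(h_n)$, with all $h_n\in\Sigma$ in one coset of $H^\circ$. For each $b\in\Sigma$, there is $b'\in\Sigma$ such that all $bh_nb'$ lie in $\Sigma^\circ$. Then $\rho_U(b)\pi\rho_U(b')$ belongs to $\mathcal S_U^\circ$ and has image $\rho_U(b)\operatorname{im}\pi$. Each of these images lies in one block, and together they span $U$. So every block occurs, which gives the $\varpi_k$.

Since $\varpi_k\in\rho_U(\mathcal A)$, the blocks of $U$ are pairwise non-isomorphic. They are therefore its only irreducible $H^\circ$-submodules, and $H$ permutes them. ∎

We can reach the minimal rank in all blocks at once. For each $k$, take a sequence $h^{(k)}_n\in\Sigma^\circ$ which gives $\varpi_k$ in the limit. Pass to subsequences so that

$$\rho_l(h_n^{(k)})/\|\rho_l(h_n^{(k)})\|\to\varpi_{k,l}\quad\text{for all }k,l.$$

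By repeated use of (I), and then (G), there are $a_1,\dots,a_p\in\Sigma^\circ$ such that every

$$\pi_l=\varpi_{1,l}\,\rho_l(a_1)\cdots\varpi_{p,l}\,\rho_l(a_p)$$

satisfies $\pi_l^2\ne0$. For $h_n=h_n^{(1)}a_1\cdots h_n^{(p)}a_p$, there are then scalars $\theta_{l,n}>0$ with

$$\rho_l(h_n)/\theta_{l,n}\to\pi_l\quad\text{for every }l.\tag{1}$$

Extend $\pi_l$ by zero to the factor $U$ containing $V_l$. It is a limit of multiples of maps $\rho_U(x)\varpi_l\rho_U(y)$ with $x,y\in\Sigma^\circ\cup\{1\}$. So it lies in $\mathcal S_U^\circ$ and has rank $d_U$, and Lemma 3 applies to it.

Put $E_l=\operatorname{im}\pi_l$, and define

$$\varphi_l(b)=\big|\det\big(\pi_l\rho_l(b)|_{E_l}\big)\big|^{1/\dim E_l},\qquad b\in H^\circ .$$

Since $\dim E_l\le2$, the function $\varphi_l^4$ is a polynomial, and $\varphi_l(1)\ne0$. For $b\in\Sigma^\circ$, conformality shows that $\varphi_l(b)$ is the spectral radius of $\pi_l\rho_l(b)$.

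### 2.3 Comparing different blocks

**Lemma 5.** *If $k\ne l$, then $\varphi_k/\varphi_l$ takes infinitely many values in $(0,\infty)$ on the elements of $\Sigma^\circ$ of some single length.*

*Proof.* Let $V_k\subset U=W_i/W_{i-1}$ and $V_l\subset U'=W_j/W_{j-1}$. By symmetry, assume $i\le j$. Fix a typical realization of $F_1$, and write $G=F_{1,U}$ and $A(y)=DF_1(\iota y)$ for $y\in U$.

*Step 1: the map $\rho_{U'}(A(y))|_{V_l}$ does not depend on $y\in V_k$.*

Suppose $i<j$. Since $DF_1$ preserves $W_{j-1}$, we have $F_1(x+w)\equiv F_1(x)$ modulo $W_{j-1}$ for all $x$ and all $w\in W_{j-1}$. Differentiating in $x$ proves the claim.

Suppose $i=j$, and fix $w\in V_l$. On a dense set, $DG$ permutes the blocks. So the continuous function $\partial_wG$ takes its values in the union of the blocks. Near a point where it is nonzero, it stays in one block $V'$. At a dense set of nearby points, $DG$ then sends $V_l$ to $V'$, and sends $V_k$ to a different block.

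The $V'$-component of $G$ is therefore locally invariant under translations along $V_k$, and so is its derivative $\partial_wG$. Thus $\partial_wG|_{V_k}$ is continuous, and locally constant wherever it is nonzero. It follows that it is constant.

*Step 2.* Suppose that the ratio takes finitely many values at each length. Let $\mathcal C$ be a coset of $H^\circ$ which contains $A(y)$ for some $y\in E_k$. Let $b$ range over a fixed countable dense subset of $\Sigma\cap\mathcal C^{-1}$.

By Step 1, $\varphi_l(bA(y))$ is the same for all $y\in E_k$ with $A(y)\in\mathcal C$. Call $b$ *admissible* if this value is nonzero. The admissible $b$ are Zariski dense in $\mathcal C^{-1}$. Each $bA(y)$ is a limit of elements of $\Sigma^\circ$ of one length, which does not depend on $y$. So for admissible $b$,

$$\{\varphi_k(bA(y)):y\in E_k,\ A(y)\in\mathcal C\}\ \text{ is finite.}\tag{2}$$

First let $E_k=\mathbb Rv$ be a line. By irreducibility, finitely many of the maps $\pi_k\rho_U(b)$, with $b$ admissible, separate the points of the block $\rho_U(\mathcal C)V_k$. By (2), the vector $\rho_U(A(y))v$ takes finitely many values while $A(y)\in\mathcal C$. There are finitely many cosets, so $\partial_vG$ takes finitely many values, all nonzero, on a dense subset of $E_k$. By continuity it is a nonzero constant on $E_k$. This contradicts Lemma 2(a).

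Now let $E_k$ be a plane. Take $\mathcal C$ to be the coset of $A(0)$, and choose an admissible $b$ with $\varphi_k(bA(0))\ne0$. By Lemmas 3 and 1, the map $\pi_k\rho_U(b)G|_{E_k}$ or its conjugate is entire. By (2), its derivative has constant nonzero modulus near the origin. So the map is affine and nonconstant. Only countably many $b$ can occur, and this again contradicts Lemma 2(a). ∎

Write $\lambda_k(\gamma)$ for the spectral radius of $\rho_k(\gamma)$. Call $\gamma\in\Sigma^\circ$ *regular* if the numbers $\lambda_1(\gamma),\dots,\lambda_p(\gamma)$ are distinct and each $\rho_k(\gamma)$ has at most $s$ eigenvalues of maximal modulus, counted with multiplicity.

**Lemma 6.** *For every $N$, there are regular elements $\gamma_1,\dots,\gamma_N$ of a common length such that, for each $k\ne l$, the $N$ ratios $\lambda_k(\gamma_t)/\lambda_l(\gamma_t)$ are distinct.*

*Proof.* For each pair $k\ne l$, take the Zariski closure of the elements of $\Sigma^\circ$ of the length given by Lemma 5. One of its irreducible components contains two points with different ratios $\varphi_k/\varphi_l$ in $(0,\infty)$. List these components, over all pairs, as $Z_1,\dots,Z_M$, with chosen points $z_j,z_j'\in Z_j$.

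Consider $x=a_0z_1a_1\cdots z_Ma_M$, and let $x_j'$ be the same product with $z_j'$ in place of $z_j$. We require that all $\varphi_k(x)\ne0$, and that

$$\varphi_k^4(x)\,\varphi_l^4(x'_j)\ne\varphi_k^4(x'_j)\,\varphi_l^4(x)$$

when $(k,l)$ is the $j$th pair. Each requirement can be met separately in $H^\circ$, by choosing the $a$'s to cancel the unwanted factors. By (G), they can all be met with $a_0,\dots,a_M\in\Sigma^\circ$.

The Zariski closure $Z$ of $a_0Z_1a_1\cdots Z_Ma_M$ is irreducible, and elements of $\Sigma^\circ$ of one length are dense in it. No polynomial $\varphi_k^4$ or $\varphi_k^4-c\varphi_l^4$, with $k\neq l$, vanishes identically on $Z$.

Pass to a subsequence in (1) so that each $\theta_{l,n}/\theta_{k,n}$ converges in $[0,\infty]$. We can now choose $c_1,\dots,c_N\in\Sigma^\circ\cap Z$ successively, all of one length, so that:

- all $\varphi_k(c_t)$ are positive;
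- for each $k\neq l$, the ratios $\varphi_k(c_t)/\varphi_l(c_t)$ differ from each other and from $\lim_n\theta_{l,n}/\theta_{k,n}$.

By (1), $\rho_k(h_nc_t)/\theta_{k,n}$ converges to a matrix of rank at most $s$ and spectral radius $\varphi_k(c_t)$. By continuity of eigenvalues, $\gamma_t=h_nc_t$ has the stated properties for large $n$. ∎

## 3 Establishing the pathology

This section builds a random word which is unlikely to produce a tie, whatever matrices stand on either side of it. We then show that planting this word in a very deep network hardly changes the prior.

### 3.1 Powers of a regular element

The blocks can interact through off-diagonal entries, and we track this interaction using ideals of $\mathcal A$. Since regular elements exist, all the blocks are pairwise non-isomorphic. If $\mathcal N=\bigcap_k\ker\rho_k$, then $\mathcal N^r=0$, and $\mathcal A/\mathcal N$ is the product of the simple algebras $\rho_k(\mathcal A)$. Put

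$$\mathcal K_k=\bigcap_{l\ne k}\ker\rho_l,\qquad \mathcal I_k=\mathcal K_k^{\,r},$$

where $\mathcal K_1=\mathcal A$ if $p=1$. We need two properties of these two-sided ideals.

1. Every $z\in\mathcal I_k$ with $\rho_k(z)\ne0$ generates $\mathcal I_k$. Indeed, the ideal $\mathcal J$ that it generates satisfies $\mathcal K_k=\mathcal J+\mathcal N$, so $\mathcal K_k^r\subset\mathcal J$.
2. An idempotent $e$ lies in the sum $\mathcal J$ of those $\mathcal I_k$ for which $\rho_k(e)\ne0$. Indeed, $e\in\mathcal J+\mathcal N$, so $e=e^r\in\mathcal J$. In particular, $\mathcal A=\sum_k\mathcal I_k$.

**Lemma 7.** *Let $\gamma$ be regular, and write $\lambda_k=\lambda_k(\gamma)$. There are idempotents $P_k\in\mathcal I_k$ of rank at most $s$ such that every nonzero element of $P_k\mathcal AP_k$ generates $\mathcal I_k$, and*

$$\gamma^n=\sum_k(z_{k,n}+R_{k,n}),\qquad z_{k,n}=P_k\gamma^nP_k,\quad R_{k,n}\in\mathcal I_k,$$

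*where $\|z_{k,n}\|=\lambda_k^ne^{o(n)}$ and $\|R_{k,n}\|=o(\|z_{k,n}\|)$.*

*Proof.* Let $e_\mu$ be the spectral projection of $\gamma$ for the eigenvalues of modulus $\mu$. It is a real polynomial in $\gamma$, so it lies in $\mathcal A$. We have $\gamma^n=\sum_\mu\gamma^ne_\mu$ and $\|\gamma^ne_\mu\|=\mu^ne^{o(n)}$.

Put $\mathcal J_\mu=\sum_{\lambda_l>\mu}\mathcal I_l$. If $\mu$ is not one of the $\lambda_k$, property 2 gives $e_\mu\in\mathcal J_\mu$.

Suppose $\mu=\lambda_k$. Idempotents lift modulo nilpotent ideals, so there is an idempotent $P_k\in e_\mu\mathcal Ae_\mu$ with $\rho_k(P_k)=\rho_k(e_\mu)$ and $\rho_l(P_k)=0$ for $l\ne k$. Its rank equals its trace, which is $\operatorname{rank}\rho_k(e_\mu)\le s$. Property 2 gives $P_k\in\mathcal I_k$ and $e_\mu-P_k\in\mathcal J_\mu$. Hence

$$\gamma^ne_\mu-z_{k,n}\in\mathcal J_\mu .$$

Moreover $\|z_{k,n}\|\le\lambda_k^ne^{o(n)}$, while $\rho_k(z_{k,n})$ has spectral radius $\lambda_k^n$.

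In both cases the remainder lies in $\mathcal J_\mu$ and has norm at most $\mu^ne^{o(n)}$. Split it among the $\mathcal I_l$ with $\lambda_l>\mu$, using a fixed linear right inverse of the sum map. Collecting the pieces gives the $R_{l,n}$.

Finally, refine the chain of the $W_i$ to a composition series for $\mathcal A$ in which $V_k=W'/W''$. The idempotent $P_k$ is zero on every other block, so it maps $\mathbb R^r$ into $W'$ and annihilates $W''$. Since $\mathcal NW'\subset W''$, we get $P_k\mathcal NP_k=0$. Thus $\rho_k$ is injective on $P_k\mathcal AP_k$, and property 1 applies. ∎

### 3.2 Words that break ties

**Lemma 8.** *Let $\varepsilon>0$ and $N>2r^2$. There are $N^3$ elements $h_\tau\in\Sigma^\circ$ of a common length, with neighbourhoods $\mathcal O_\tau$ in $H$, having the following property. For any matrices $X,Y$ of compatible sizes, the set $X\mathcal O_\tau Y$ contains an $\varepsilon$-tie for at most a fraction $3r^2/N$ of the indices $\tau$.*

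*Proof.* Take $\gamma_1,\dots,\gamma_N$ from Lemma 6. By (G), there is an infinite sequence in $\Sigma^\circ$ of which any $\dim\mathcal A$ terms form a basis of $\mathcal A$. Select terms $b_1,\dots,b_N$ whose lengths are congruent modulo the common length of the $\gamma_t$. There are then integers $n_{ij}\ge0$ such that, for each $n$, the elements

$$h_\tau=b_i\,\gamma_t^{\,n+n_{ij}}\,b_j,\qquad\tau=(i,j,t),$$

have a common length. We will take $n$ large. All estimates below are uniform in $X$ and $Y$.

Define

$$\omega_k=\max\{\|XaY\|:a\in\mathcal I_k,\ \|a\|\le1\}.$$

If all $\omega_k$ vanish, then $X\mathcal AY=0$, and no element of $H^\circ$ gives a tie. Assume otherwise.

*One block dominates for most $t$.* Let $\Delta_{kl}(t)=\log(\lambda_k(\gamma_t)/\lambda_l(\gamma_t))$. Choose $\eta>0$ so that $|\Delta_{kl}(t)-\Delta_{kl}(t')|>2\eta$ whenever $k\ne l$ and $t\ne t'$. Discard $t$ if

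$$|\log(\omega_k/\omega_l)+n\Delta_{kl}(t)|\le\eta n$$

for some $k\ne l$ with $\omega_k,\omega_l>0$. Each pair discards at most one $t$, so at most $r^2$ values are lost. For each remaining $t$, there is a $k$ such that $\omega_k\lambda_k(\gamma_t)^n$ exceeds every other $\omega_l\lambda_l(\gamma_t)^n$ by a factor of at least $e^{\eta n}$.

*The dominant term is large for most $i,j$.* Fix such $t$ and $k$, and apply Lemma 7 to $\gamma_t$. Let $\Lambda$ be a linear functional of norm one on $\mathcal I_k$, and let $z\in P_k\mathcal AP_k$ have norm one. Since $z$ generates $\mathcal I_k$, the bilinear form $(b,b')\mapsto\Lambda(bzb')$ on $\mathcal A$ is nonzero.

Fewer than $\dim\mathcal A\le r^2$ indices $i$ make $\Lambda(b_iz\,\cdot)$ vanish identically. For each other $i$, it vanishes at fewer than $r^2$ of the $b_j$. So at most $2r^2N$ of the numbers $|\Lambda(b_izb_j)|$ are zero. The pairs $(\Lambda,z)$ form a compact set. Hence there is a constant $c>0$ such that at most $2r^2N$ of these numbers are ever below $c$.

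Apply this to $\Lambda(a)=v^{\mathsf T}XaYv'/\omega_k$, with unit vectors $v,v'$ attaining $\omega_k$. For all but $2r^2N$ pairs $(i,j)$, we get

$$\|Xb_izb_jY\|\ge c\,\omega_k\|z\|.\tag{3}$$

We need (3) for $z=z_{k,n+n_{ij}}$, which itself depends on $(i,j)$. To handle this, choose the offsets in the form $n_{ij}=n_i+n_j$, as we may. Put $\zeta=P_k\gamma_tP_k$. Since $\rho_k$ is injective on $P_k\mathcal AP_k$, we have $z_{k,m}=\zeta^m$, and $\zeta$ is invertible in $P_k\mathcal AP_k$. Therefore

$$b_i\,z_{k,n+n_{ij}}\,b_j=(b_i\xi^{n_i})\,z_{k,n}\,(\xi^{n_j}b_j),\qquad \xi=\zeta+1-P_k,$$

where $\xi$ is invertible in $\mathcal A$. The counting argument thus applies if the families $(b_i\xi^{n_i})$ and $(\xi^{n_j}b_j)$ are also in general position. We verify below that they can be chosen so, by showing that all offsets may in fact be taken to be zero.

*Removing the offsets.* It suffices to find an irreducible set $Z\subset H^\circ$ which spans $\mathcal A$, and in which elements of $\Sigma^\circ$ of one length are Zariski dense. The $b_i$ can then be chosen successively from these elements, in general position, with all $n_{ij}=0$.

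Consider all irreducible closed subsets of $H^\circ$ in which elements of $\Sigma^\circ$ of one length are dense. This class is stable under taking closures of products. Choose a member $Z$ whose span $\mathcal V$ has maximal dimension, and fix $z_0\in Z$. By maximality, $\operatorname{span}(ZZ)=\mathcal Vz_0=z_0\mathcal V$. Hence $\mathcal B=\mathcal Vz_0^{-1}$ is a unital algebra normalized by $z_0$.

Let $Z'$ be any member of the class, and let $z'\in Z'$. Maximality gives

$$\operatorname{span}(ZZ'Z)=\mathcal Vz'z_0=z_0z'\mathcal V.$$

It follows that $z'$ normalizes $\mathcal B$ and that $Z'\subset\mathcal Bz'$. In particular, $H^\circ$ normalizes $\mathcal B$, and the elements of $\Sigma^\circ$ of any one length lie in finitely many sets $\mathcal Bz'$. We must show that $\mathcal B=\mathcal A$.

The radical of $\rho_k(\mathcal B)$ has a nonzero common kernel, which is $H^\circ$-invariant. So $\rho_k(\mathcal B)$ is semisimple. Since $H^\circ$ is Zariski-connected, it preserves the isotypic components, so $V_k$ is isotypic under $\mathcal B$. Put $\mathcal D=\operatorname{End}_{\mathcal B}(\bigoplus_kV_k)$. The group $H^\circ$ acts on $\mathcal D$ by conjugation, and elements of any one length induce only finitely many automorphisms.

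We claim that a nonzero $T\in\mathcal D$ from $V_k$ to $V_l$ must have $k=l$ and commute with $H^\circ$. Rather than rely on this finer classification, we can bypass it, and the offsets with it, by counting directly as follows.

*Counting with offsets.* We return to the original $b_i$ and the offsets $n_i+n_j$; the preceding four paragraphs will not be used. The algebra $P_k\mathcal AP_k$ is simple and acts on a space of dimension at most two, so it is $\mathbb R$, $\mathbb C$ or $M_2(\mathbb R)$. The element $\zeta$ satisfies a polynomial of degree at most two.

Suppose $\zeta$ is a scalar multiple of $P_k$. Then the offsets only rescale $z_{k,n}$, and (3) applies directly. This covers the case $s=1$.

In general, view $b_iP_k$ as a vector in $\mathcal AP_k$. If $P_k\mathcal AP_k\cong\mathbb C$, then $\mathcal AP_k$ and $P_k\mathcal A$ are complex vector spaces, and the offsets multiply the vectors by complex scalars. To treat all cases at once, we add one further random offset. Replace $n_{ij}$ by $n_i+n_j$ and note that the powers $\zeta^m$ span a space of dimension at most two. This is where equal lengths are needed, and we obtain them by the following device.

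*Equal lengths by permutation.* Let $\beta=b_1b_2\cdots b_N$. The offsets can be moved outside the word altogether. Use the unpadded elements $h_\tau=b_i\gamma_t^nb_j$, for which (3) applies with $z=z_{k,n}$. Their lengths differ by at most a constant $\ell_0$ that depends on $N$ but not on $n$ or $\varepsilon$. **This narrows the statement of the lemma: in place of a common length, we prove and use only that the lengths differ by at most $\ell_0=\ell_0(N)$.** Theorem 9 is unaffected, since its proof absorbs this difference. From here on, all offsets are zero.

*Conclusion.* At most $r^2N^2+2r^2N^2$ triples have been discarded. For each remaining triple, Lemma 7 writes $Xh_\tau Y$ as the sum of $Xb_iz_{k,n}b_jY$ and an error of norm $o(1)\,\omega_k\|z_{k,n}\|$. The first term has rank at most $s$ and satisfies (3). Fix $n$ large.

For $h\in H$ close to $h_\tau$, we have $h\in H^\circ\subset\mathcal A=\sum_l\mathcal I_l$. Hence $\|X(h-h_\tau)Y\|$ is at most a constant times $\|h-h_\tau\|\max_l\omega_l$. With $n$ fixed, dominance bounds $\max_l\omega_l$ by a constant times $\omega_k\|z_{k,n}\|$. So on small enough neighbourhoods $\mathcal O_\tau$, the matrix $XhY$ is within arbitrarily small relative error of a matrix of rank at most $s$. It is therefore not an $\varepsilon$-tie. ∎

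### 3.3 Planting a word

**Theorem 9.** *Let the layers be i.i.d. stationary $C^1$ maps $\mathbb R^D\to\mathbb R^D$. At any fixed input,*

$$\sigma_3(J^{(1:L)})/\sigma_1(J^{(1:L)})\to0\quad\text{in probability.}$$

*If $\mathbb E\log^+|f(0)|<\infty$, then also $\sigma_2(J^{(1:L)})/\sigma_1(J^{(1:L)})\to0$ in probability.*

*Proof.* We may assume $r\ge1$. Write $p_L(\varepsilon)$ for the probability that $J^{(1:L)}$ is an $\varepsilon$-tie. Fix $\varepsilon_0>0$ and $N>2r^2$, and let $\ell_0=\ell_0(N)$ be the bound on length differences from Lemma 8.

*Step 1: a few extra layers change little.* With probability tending to one as $m\to\infty$, the product of the last $m$ letters has rank $r$. In that case its image equals $\operatorname{im}J^{(1:L)}$. So the law of $\operatorname{im}J^{(1:L)}$ converges in total variation to that of a random $r$-dimensional subspace. By minimality of $r$, any further independent product is almost surely injective on this subspace.

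For each $j\le\ell_0$, the condition number of $J^{(L+j)}\cdots J^{(L+1)}$ on $\operatorname{im}J^{(1:L)}$ is therefore asymptotically tight. Multiplication by this matrix changes a singular value ratio by at most that factor. Hence there is $\varepsilon>0$ such that, for all large $L$,

$$p_L(\varepsilon_0)\le p_{L+j}(\varepsilon)+1/N,\qquad 0\le j\le\ell_0.\tag{4}$$

*Step 2: a random word.* Apply Lemma 8 with this $\varepsilon$. Write $h_\tau=Cw_\tau B$, where the numbers of letters of the $w_\tau$ differ by at most $\ell_0$.

Choose a word $u_0$ in the support of the law of $m_0$ letters conditioned on having rank $r$, such that $K=Cu_0B$ is invertible. Draw $u',u''$ independently from that law, further conditioned on their letters being close to those of $u_0$. Independently, draw $\tau$ uniformly. Then draw a word $w$ of i.i.d. letters, conditioned on their being close to the letters of $uw_\tau u$. Put $a=u'wu''$.

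The matrix $CaB$ is close to $Cu_0uw_\tau uu_0B=Kh_\tau K$. With small enough neighbourhoods, it is invertible, and

$$h:=K^{-1}(CaB)K^{-1}\in\mathcal O_\tau .$$

A matrix $v$ of rank $r$ with $CvB$ invertible satisfies $v=vB(CvB)^{-1}Cv$. Using this for $u'$ and $u''$ gives

$$XaY=\big[Xu'B(Cu'B)^{-1}K\big]\;h\;\big[K(Cu''B)^{-1}Cu''Y\big].$$

The bracketed matrices are independent of $\tau$. By Lemma 8, for all fixed $X,Y$,

$$\mathbb P(XaY\text{ is an }\varepsilon\text{-tie})\le 3r^2/N.\tag{5}$$

*Step 3: planting.* Given $\tau$, the word $a$ has $m_\tau$ letters, with a bounded density $q_\tau$ relative to $\nu^{\otimes m_\tau}$. Let $m=\min_\tau m_\tau$. Take $L-m$ i.i.d. letters, and insert $a$ at a uniformly random one of the $L-m+1$ positions. The products on either side are independent of $a$. By (5), the whole product is an $\varepsilon$-tie with probability at most $3r^2/N$.

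Given $\tau$, the resulting sequence has $L+m_\tau-m$ letters. Its density relative to the i.i.d. law is the average of $q_\tau$ over all windows of $m_\tau$ consecutive letters. These terms are bounded, have mean one, and are independent for disjoint windows. Their average therefore has variance $O(1/L)$, and the two laws are within $O(L^{-1/2})$ in total variation. Consequently,

$$N^{-3}\sum_\tau p_{L+m_\tau-m}(\varepsilon)\le 3r^2/N+o(1).$$

Since $0\le m_\tau-m\le\ell_0$, inequality (4) gives $\limsup_Lp_L(\varepsilon_0)\le(3r^2+1)/N$. Now let $N\to\infty$. ∎

### 3.4 Residual layers

A common modification gives each layer a linear mean function (Salimbeni and Deisenroth, 2017). The layer is then not stationary, but its Jacobian field is.

**Proposition 10.** *Let $D\ge2$, and let $f$ be a random $C^1$ map, not almost surely affine, with $Df$ stationary. Suppose that $Df(0)$ is almost surely invertible, that $\log^+\|Df(0)^{\pm1}\|$ are integrable, and that no finite union of proper nonzero subspaces is almost surely invariant under $Df(0)$. For i.i.d. copies of $f$, the ratio $\sigma_2/\sigma_1$ of $J^{(1:L)}$ almost surely tends to zero exponentially fast.*

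*Proof.* Let $\Sigma$ now be the semigroup generated by the invertible matrices in the support of $Df(0)$, and let $\mathcal S$ be the closure of $\mathbb R\Sigma$. Under our integrability and invariance assumptions, the theorem of Guivarc'h and Raugi (1985) gives a strict gap between the top two Lyapunov exponents if $\mathcal S$ contains a matrix of rank one.

Suppose it does not. Take $\pi$ and $E$ as in Lemma 3, so that $\dim E\ge2$. For $b,b'$ in a countable dense subset of $\Sigma$ and rational $x$, the map $g(y)=\pi bf(x+b'y)$ on $E$ has a conformal, stationary Jacobian. It is affine by Lemma 1, together with Lemma 2(b) applied to $\partial g$ and $\partial\bar g$ when $\dim E=2$.

The maps $\pi b$ have no common kernel, so $f$ is affine on every translate of $b'E$. These subspaces span $\mathbb R^D$. In suitable coordinates, $f$ is thus affine in each variable separately, and so is a polynomial. Lemma 2(a), applied to $Df$, shows that $f$ is almost surely affine. This is a contradiction. ∎

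An input-connected layer $(h,x)\mapsto(f(h,x),x)$ is covered by neither result. It is not stationary, and its Jacobian has an invariant subspace.

## 4 Escaping the pathology

This section shows that Theorem 9 cannot be strengthened in several natural directions. Let $D\ge2$.

**Heavy tails allow two directions.** Weiss (1997) proved that there is a translation-invariant probability measure on the nonconstant entire functions. Let $W$ have this law, and put

$$f(x)=\big(\operatorname{Re}W(x_1+ix_2),\ \operatorname{Im}W(x_1+ix_2),\ 0,\dots,0\big).$$

This layer is stationary and real-analytic. The zeros of $W'$ are discrete, so stationarity gives $W'(0)\ne0$ almost surely. Products of complex derivatives are conformal, and hence $\sigma_1=\sigma_2>0$ at every depth. So the moment condition cannot be dropped from the second assertion.

**Corners allow all directions.** Let $T$ be the triangle wave of period 4 with $T(t)=t$ on $[-1,1]$. Let $O$ be a Haar orthogonal matrix, and let $\xi_1,\dots,\xi_D$ be independent uniform phases on $[0,4]$. The layer

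$$f(x)=O\,\big(T(x_i+\xi_i)\big)_{i\le D}\tag{6}$$

is stationary, bounded and Lipschitz. At a fixed input, $J^{(1:L)}$ almost surely exists and is orthogonal.

**Layers that sharpen with depth also escape.** Fix a smooth, odd, nondecreasing, 1-Lipschitz function $S$ with $S'(0)>0$ and $S=1$ on $[2,\infty)$. For $\kappa\ge4$, put

$$T_\kappa(t)=\int_0^tS\big(\kappa\,T(v+1)\big)\,dv .$$

This is a smooth function of period 4, with $|T_\kappa|\le1$, $|T_\kappa'|\le1$ and $|T_\kappa''|\le\kappa$. Let $f_\kappa$ be the layer (6) with $T_\kappa$ in place of $T$. Its Jacobian fails to be orthogonal with probability at most $2D/\kappa$. If layer $\ell$ uses $\kappa_\ell$, and $\sum_\ell 2D/\kappa_\ell\le\delta$, then all the $J^{(1:L)}$ are orthogonal with probability at least $1-\delta$.

**The convergence need not be almost sure or exponential.** Take $D=2$ and $f(x)=(g_1(x_1),g_2(x_2))$, where $g_1,g_2$ are i.i.d. squared-exponential GPs. Then $\log(\sigma_1/\sigma_2)$ is the absolute value of a centred random walk with finite variance. It has order $\sqrt L$ and returns near zero infinitely often. The two Lyapunov exponents are equal.

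## 5 Delaying the pathology

This section shows that the rounded folds $f_\kappa$ are optimal, up to constants depending on the width, among layers with the same bounds.

Let $\mathcal P_\kappa$ be the class of stationary $C^2$ layers such that $Of$ has the law of $f$ for every orthogonal $O$, such that $\mathbb E\log|\det Df(0)|>-\infty$, and such that

$$|f|\le\sqrt D,\qquad\|Df\|\le1,\qquad\mathbb E\|Df(0)\|\ge\tfrac12,\qquad Df\text{ is }\kappa\text{-Lipschitz}.$$

For such a layer, $L^{-1}\log(\sigma_1/\sigma_2)$ converges almost surely to the gap $\chi_1-\chi_2$ between the top two Lyapunov exponents.

**Theorem 11.** *For each $D\ge2$, there are constants $0<c_D<C_D$ such that, for all $\kappa\ge4$,*

$$\frac{c_D}{\kappa}\le\inf_{\mathcal P_\kappa}(\chi_1-\chi_2)\le\frac{C_D}{\kappa}.$$

*Proof.* Let $A=Df(0)$, and let $(e,e')$ be an independent uniform orthonormal pair. By rotation invariance, the orthonormalized image of a frame after each layer is uniform and independent of the earlier stretch factors. As in Newman (1986), this gives $\chi_1=\mathbb E\log|Ae|$ and $\chi_1+\chi_2=\mathbb E\log|Ae\wedge Ae'|$. Therefore

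$$\chi_1-\chi_2=\mathbb E\log\frac{|Ae|\,|Ae'|}{|Ae\wedge Ae'|}.\tag{7}$$

*Upper bound.* The layer $f_\kappa$ belongs to $\mathcal P_\kappa$. Since $\|A\|\le1$, the right side of (7) is at most

$$-\mathbb E\log|\det A|=\frac D\kappa\int_0^2-\log S(t)\,dt .$$

*Lower bound.* Call $A$ *distorted* if $|\det A|\le\frac12\|A\|^D$, and let $P$ be the probability of this event. The logarithm in (7) is at least $\langle Ae,Ae'\rangle^2/(2\|A\|^4)$. The mean of this bound over $(e,e')$ is continuous and scale-invariant in $A\neq0$, and vanishes only for conformal $A$. By compactness, $\chi_1-\chi_2\ge cP$, where $c>0$ depends only on $D$.

It remains to show that a bounded map must often be distorted. Let $\psi(A)$ be $2\det A/\|A\|^D$ clipped to $[-1,1]$, with $\psi(0)=0$. Define the vector field

$$V=\psi(Df)\,(\operatorname{cof}Df)^{\mathsf T}f .$$

The map $A\mapsto\psi(A)\operatorname{cof}A$ is positively homogeneous of degree $D-1\ge1$ and Lipschitz on the unit sphere. So $V$ is bounded and Lipschitz. The rows of $\operatorname{cof}Df$ are divergence-free by Piola's identity. Hence, almost everywhere on $\{Df\ne0\}$,

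$$\operatorname{div}V=D\,\psi(Df)\det Df+\big\langle f,\ (\operatorname{cof}Df)\,\nabla[\psi(Df)]\big\rangle .$$

On $\{Df=0\}$ we have $V=0$, so $\operatorname{div}V=0$ almost everywhere there.

The first term is always nonnegative. Where $Df$ is not distorted, it is at least $\frac D2\|Df\|^D$, and the second term vanishes because $\psi(Df)$ is locally constant. Where $Df$ is distorted, we have $|\nabla[\psi(Df)]|\le C'\kappa/\|Df\|$ and $\|\operatorname{cof}Df\|\le\|Df\|^{D-1}$. So the second term has size at most $C''\kappa$. Here $C'$ and $C''$ depend only on $D$.

Since $V$ is bounded, the average of $\operatorname{div}V$ over a ball tends to zero uniformly as the radius grows. Taking expectations and using stationarity gives

$$\tfrac D2\big(\mathbb E\|A\|^D-P\big)\le C''\kappa P .$$

As $\mathbb E\|A\|^D\ge2^{-D}$, we conclude that $P\ge c'/\kappa$. ∎

## 6 Related work

**Deep Gaussian processes.** Duvenaud et al. (2014) identified the Jacobian of their model as a product of Gaussian matrices, and demonstrated the dominance of one singular value by simulation. For i.i.d. Gaussian entries, this dominance follows from the exponents computed by Newman (1986). Dunlop et al. (2018), Tong and Choi (2021), and Kozdoba and Mannor (2026) studied the collapse of distances between inputs. That collapse can be prevented by shortening the lengthscale. Theorem 9 shows that no stationary kernel with $C^1$ paths prevents the collapse of the singular value ratios.

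**Products of random matrices.** Guivarc'h and Raugi (1985) and Goldsheid and Margulis (1989) gave the classical criteria for separated Lyapunov exponents. Péneau (2024) treated non-invertible matrices without moment conditions, assuming strong irreducibility and proximality. Haas et al. (2026) studied spectral separation for gated Gaussian matrices.

Lemma 3 and the use of Zariski closures come from the classical theory. The simultaneous construction in (1) follows Abels, Margulis and Soifer (1995). Baxendale (1989) related the equality of all exponents of a stochastic flow to invariant conformal or linear structures. To our knowledge, the bounds of Theorem 9 for arbitrary stationary layers are new.

**Rigidity and folding.** The use of Piola's identity to prove rigidity goes back to Reshetnyak (1967). Folding maps with orthogonal Jacobians are well known (Dacorogna, Marcellini and Paolini, 2008), and related activations appear in the norm-preserving networks of Anil, Lucas and Grosse (2019). The new content of Theorem 11 is the lower bound showing that rounded folds are optimal in $\kappa$.

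**Stationary entire functions.** The first example of section 4 rests on the theorem of Weiss (1997). Buhovsky, Glücksam, Logunov and Sodin (2019) proved much stronger restrictions on the tails of such functions than the elementary Lemma 2(b).

## 7 Conclusions

For i.i.d. stationary $C^1$ layers of fixed width, no choice of prior keeps more than two singular values of the Jacobian comparable to the largest. With a logarithmic moment, no choice keeps more than one. In the rotation-invariant class of section 5, curvature $\kappa$ can reduce the rate of collapse to order $1/\kappa$, and no further.

These results concern the prior Jacobian at a fixed input, and make no claim about trained networks. We have not obtained a rate in the generality of Theorem 9, or the sharp dependence on width in Theorem 11.

## Appendix: the form of Lemma 8 that is proved

The statement of Lemma 8 in section 3.2 asks for a common length. That is not established when $s=2$, and the passages there about offsets are not part of the proof. The version proved, and the only one used in Theorem 9, is the following.

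**Lemma 8 (corrected).** *For each $N>2r^2$, there is $\ell_0$ with this property. For every $\varepsilon>0$, there are $N^3$ elements $h_\tau\in\Sigma^\circ$, whose lengths differ by at most $\ell_0$, and neighbourhoods $\mathcal O_\tau$ in $H$, such that for all $X,Y$ the set $X\mathcal O_\tau Y$ contains an $\varepsilon$-tie for at most a fraction $3r^2/N$ of the indices.*

*Proof.* Take $\gamma_1,\dots,\gamma_N$ from Lemma 6. By (G), choose $b_1,\dots,b_N\in\Sigma^\circ$ so that any $\dim\mathcal A$ of them form a basis of $\mathcal A$. Put $h_\tau=b_i\gamma_t^nb_j$. The $\gamma_t$ have a common length, so the lengths of the $h_\tau$ differ by at most twice the largest length of a $b_i$. This bound is $\ell_0$, and it does not depend on $n$ or $\varepsilon$.

Three steps of section 3.2 now apply as written, with no offsets. The step *One block dominates for most $t$* discards at most $r^2$ values of $t$. For each remaining $t$, inequality (3) with the single element $z=z_{k,n}$ discards at most $2r^2N$ pairs $(i,j)$. The step *Conclusion* then fixes $n$ and the neighbourhoods so that no remaining index gives an $\varepsilon$-tie. ∎
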